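# Over-Relaxed Ball-Proximal Optimization: Finite Length and the Price of Overshooting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed ball-proximal point method minimizes a convex function over a ball and then moves the center by $\lambda$ times the resulting displacement. For $\lambda=1$, its trajectories are self-contracted. When a minimizer exists, this gives finite length, and every nonsummable radius sequence produces an optimal output after finitely many steps. For $\lambda>1$, both self-contraction and descent can fail. We prove that the two conclusions nevertheless hold for all $0<\lambda<2$, in every finite dimension and for arbitrary radii. More precisely, the length of any part of a trajectory is at most a constant, depending only on $d$ and $\lambda$, times the distance between its endpoints. The same estimate holds for the relaxed proximal point method with arbitrary proximal parameters.

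We also bound the total radius that can be spent before an optimal output, relative to the initial distance, as $\lambda\uparrow2$. In fixed dimension $d\ge2$, its worst-case order is exactly $(2-\lambda)^{-1/2}$ for a constant radius and $(2-\lambda)^{-1}$ for nonincreasing radii. For arbitrary radii it remains polynomial in $(2-\lambda)^{-1}$, but the degree necessarily grows linearly with the dimension.

**Keywords:** ball-proximal point method; over-relaxation; finite termination; trajectory length; mean width.

**Mathematics Subject Classification (2020):** Primary 90C25; Secondary 65K05, 52A41.

## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}f(x)$$
for a proper, closed, convex function $f$, whose solution set $X^\star$ may be empty. For $x\in\operatorname{dom}f$ and $t>0$, let $T_t(x)$ be the minimizer of $f$ over the Euclidean ball $\mathbb B(x,t)$. This point is unique if the ball misses $X^\star$. Otherwise we choose the point of $X^\star$ nearest to $x$. The *relaxed ball-proximal point method* is
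$$u^k=T_{t_k}(x^k),\qquad x^{k+1}=x^k+\lambda(u^k-x^k).\tag{1}$$
We call $x^k$ the *center* and $u^k$ the *output* of step $k$. The step is *terminal* if $u^k\in X^\star$. The choice $\lambda=1$ gives the ball-proximal point method (BPM) of Carmon et al. (2020) and Gruntkowska et al. (2025).

Richtárik and Li (2026) proved that, for $\lambda=1$, the condition $\sum_kt_k=\infty$ is exactly what forces a terminal step on every solvable problem. Their argument rests on self-contraction: a step never increases the distance to a later iterate. An over-relaxed step deliberately passes the point returned by the oracle, so later steps may have to turn back. This raises a question: *does the termination criterion survive overshooting, and at what cost?*

We show that it survives for every $\lambda<2$, using two geometric facts. First, the steps that set a new record for the objective value decrease a mean-width potential. Second, the detour that follows an overshoot is constrained by a direction that is almost non-acute to the directions constraining the larger detours around it. Since $\mathbb R^d$ has room for only $2d$ such directions, well-separated detours cannot be nested deeply.

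**Standing assumptions.** The following two assumptions are in force throughout. Existence of a minimizer is assumed only where stated.

**Assumption 1 (Objective).** The function $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed, and convex.

**Assumption 2 (Relaxed iteration).** The sequences satisfy (1) with $0<\lambda<2$ and $t_k>0$, and all centers belong to $\operatorname{dom}f$.

The domain condition is automatic for finite-valued $f$. We write
$$\alpha_k=f(u^k),\qquad r_k=\|x^k-u^k\|,\qquad D_0=\operatorname{dist}(x^0,X^\star),\qquad \epsilon=2-\lambda,\qquad \mu=\lambda-1,$$
and call $\alpha_k$ the *level* of step $k$. That step has length $\lambda r_k$. Always $r_k\le t_k$, with equality at nonterminal steps. Table 1 lists the results.

**Table 1.** Guarantees for relaxed BPM. In the last three rows, $1\le\lambda<2$ and the sum runs over the steps before the first terminal one.

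| Quantity | Setting | Bound or conclusion | See |
|---|---|---|---|
| Length from $x^a$ to $x^b$ | Arbitrary radii | $O_{d,\lambda}(\lVert x^a-x^b\rVert)$ | Thm. 3.1 |
| Termination | $\sum t_k=\infty$, $X^\star\ne\varnothing$ | A terminal step occurs | Thm. 3.5 |
| Worst case of $\sum t_k/D_0$ | Constant radius, $d\ge2$ | $\Theta_d(\epsilon^{-1/2})$ | Thm. 4.1 |
| Worst case of $\sum t_k/D_0$ | Nonincreasing radii | $\Theta_d(\epsilon^{-1})$ | Thm. 4.2 |
| Worst case of $\sum t_k/D_0$ | Arbitrary radii | $\Omega_d(\epsilon^{-(d-3)/4})$ and $O_d(\epsilon^{-12d})$ | Thm. 4.3 |

### 1.1. What overshooting destroys

**Example 1.1 (Loss of descent and self-contraction).** Take $f(x)=\max\{x,-2x\}$ on $\mathbb R$, $\lambda=7/4$, $x^0=40$, and radii $36,20,1$. Then
$$(x^0,x^1,x^2)=(40,-23,12),\qquad (u^0,u^1,u^2)=(4,-3,11).$$
We have $f(x^1)>f(x^0)$ and $f(u^2)>f(u^1)>f(u^0)$. Moreover, $|x^1-x^2|>|x^0-x^2|$ and $|u^1-u^2|>|u^0-u^2|$. Thus neither sequence decreases the objective, and neither is self-contracted.

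Geometrically, (1) applies relaxed projections onto the sublevel sets of $f$, and these sets need not be visited in decreasing order.

### 1.2. Extending the BPM theory to relaxed steps

For relaxed steps, Richtárik and Li (2026, Theorem 7.1) prove convergence with a fixed radius by a Fejér inequality. Applied to variable radii, that inequality bounds $\sum r_k^2$. It gives no length bound, and it does not decide termination for a schedule such as $t_k=1/(k+1)$.

Section 3 bounds $\sum r_k$ itself. This extends their length bound and termination criterion (Theorems 4.5 and 4.6) from $\lambda=1$ to the whole interval $(0,2)$. The criterion fails at $\lambda=2$. Section 4 shows that the cost of approaching this endpoint depends on the radius schedule.

### 1.3. Related work

The mean-width method for bounding the length of descent curves is due to Manselli and Pucci (1991). Daniilidis et al. (2015) extended it to general self-contracted curves and to unrelaxed proximal sequences. Böhm and Daniilidis (2022) and Gupta et al. (2021) established self-contraction for further algorithms, and the latter observed that long gradient steps can destroy it. Daniilidis, Deville, and Durand-Cartagena (2019) proved finite length under a small relative violation of self-contraction. Our argument for nonincreasing radii adapts their idea. For arbitrary radii the violation need not be small, and we use a different argument.

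Convergence of the relaxed proximal point method is classical (Eckstein and Bertsekas, 1992). The closest length estimate known to us for relaxed projections in arbitrary order is that of Güntürk and Thao (2019). It concerns finitely many linear subspaces, and its constant depends on those subspaces. Here the sets form an arbitrary family of convex sublevel sets, and the constant does not depend on the family. Abdikarimova et al. (2026) study a different modification of BPM, in which the outputs are perturbed.

Two classical tools enter the proofs. The first is monotonicity of mean width under contractions (Sudakov, 1971; Alexander, 1985). The second is a robust form of the bound of Rankin (1955) on pairwise non-acute vectors, obtained by the polynomial method of Delsarte et al. (1977). We prove the versions that we need.

## 2. One-step geometry and mean width

### 2.1. Geometry of a relaxed step

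At a nonterminal step, $r_k=t_k$ and a positive multiple of $x^k-u^k$ belongs to $\partial f(u^k)$ (Richtárik and Li, 2026, Lemma 2.1). At a terminal step, $u^k$ is the projection of $x^k$ onto $X^\star$. In both cases,
$$\langle x^k-u^k,z-u^k\rangle\le0\qquad\text{whenever }f(z)\le\alpha_k.\tag{2}$$

**Lemma 2.1 (Distances to lower points).** *If $f(z)\le\alpha_k$, then $\|2u^k-x^k-z\|\le\|x^k-z\|$ and*
$$\|u^k-z\|^2\le\|x^k-z\|^2-r_k^2,\tag{3}$$
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\lambda\epsilon r_k^2.\tag{4}$$
*If also $\lambda\ge1$, then*
$$\|x^{k+1}-z\|^2\le\|u^k-z\|^2+\mu^2r_k^2.\tag{5}$$

See Appendix B.1 for the proof. Inequality (4) is the usual Fejér estimate. Inequality (5) says that overshooting increases the squared distance to a lower point only to second order.

### 2.2. Progress measured by mean width

Let $\nu$ be the uniform probability measure on the unit sphere. For a finite nonempty set $Q\subset\mathbb R^d$, put
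$$h_Q(g)=\max_{q\in Q}\langle g,q\rangle,\qquad W(Q)=\int h_Q\,d\nu,$$
$$\psi_Q(x)=W(Q\cup\{x\})-W(Q)=\int\big(\langle g,x\rangle-h_Q(g)\big)_+\,d\nu(g).$$
Thus $W$ is half the mean width. It increases with $Q$, and $0\le W(Q)\le R$ if $Q$ lies in a ball of radius $R$. The function $\psi_Q$ is convex, nonnegative, and zero on $Q$. Set
$$\Gamma_d=4\sqrt d\,(1+8\sqrt d)^d.$$

**Lemma 2.2 (Mean-width estimates).**

(i) *If $\|x'-q\|\le\|x-q\|$ for all $q\in Q$, then $\psi_Q(x')\le\psi_Q(x)$.*

(ii) *Suppose $x\notin Q$ and the unit vectors $(q-x)/\|q-x\|$, $q\in Q$, have pairwise inner products at least $-1/(4d)$. Then $\operatorname{dist}(x,Q)\le\Gamma_d\psi_Q(x)$.*

(iii) *Suppose $s_k\ge0$ and $\|y^{k+1}-y^m\|^2\le\|y^k-y^m\|^2-s_k^2$ for $0\le k<m\le K$. If all the points lie in a ball of radius $R$, then $\sum_{k<K}s_k\le\Gamma_dR$. One may take $R=\|y^0-y^K\|$.*

Appendix B.2 contains the proof. Part (iii) is a form of the classical length bound for self-contracted sequences.

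## 3. Finite length and termination under arbitrary radii

Our main result requires no minimizer and no restriction on the radii.

**Theorem 3.1 (Length is controlled by displacement).** *Let $0\le a<b$.*

(i) *If $0<\lambda\le1$, then $\sum_{k=a}^{b-1}r_k\le(\Gamma_d/\lambda)\|x^a-x^b\|$.*

(ii) *If $1\le\lambda<2$, set $\Lambda=(128d^4\Gamma_d^5)^{2d}\,\epsilon^{-12d}$. Then*
$$\sum_{k=a}^{b-1}r_k\le\Lambda\|x^a-z\|\qquad\text{whenever }f(z)\le\min_{a\le k<b}\alpha_k,\tag{6}$$
*and*
$$\sum_{k=a}^{b-1}r_k\le\frac\Lambda\epsilon\|x^a-x^b\|.\tag{7}$$

The proof is in Appendix B.5. Under-relaxed centers remain self-contracted, which gives part (i). The next subsection states the two lemmas behind part (ii).

### 3.1. Excursions and their nesting

In this subsection, $1\le\lambda<2$. If $r_k=0$, then $x^k$ is optimal and the run is constant from $k$ onward. We may therefore restrict attention to steps with $r_k>0$.

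**Definition 3.2 (Excursion).** An *excursion* is a finite interval $I$ of step indices whose first index $k$ satisfies $\alpha_k\le\alpha_j$ for all $j\in I$. Its *anchor* is $u_I=u^k$, and its *size* is $r_I=r_k$.

Apply (3) and (4) with $z=u_I$. The distance $\|x^j-u_I\|$ is nonincreasing on $I$, and
$$r_j\le\|x^j-u_I\|\le r_I\quad(j\in I),\qquad \sum_{j\in I}r_j^2\le\frac{r_I^2}{\epsilon}.\tag{8}$$
Define
$$A=\frac{\Gamma_d}{\epsilon},\qquad \eta=\frac1{2A},\qquad \sigma=\frac{\eta^2}{2d^2}.$$

**Lemma 3.3 (Partition into excursions).** *Suppose $f(z)\le\alpha_k$ for $a\le k<b$. Then $\{a,\dots,b-1\}$ can be partitioned into excursions whose sizes sum to at most $A\|x^a-z\|$.*

See Appendix B.3. Applying this lemma repeatedly inside excursions loses a factor $A$ each time, and the number of repetitions is not bounded. The remedy is to count only well-separated nestings. For excursions $I$ and $J$, write $J\prec I$ if
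$$J\subset I,\qquad r_J\le\sigma r_I,\qquad \|x^j-u_I\|\ge\eta r_I\quad\text{for all }j\in J.\tag{9}$$

**Lemma 3.4 (Bounded nesting).** *There is no chain of excursions $I_{2d}\prec\dots\prec I_1\prec I_0$.*

The proof, in Appendix B.4, uses (5) to extract $2d+1$ almost non-acute directions from such a chain. Condition (9) leaves out the large steps and the steps close to the anchor. The former are few by (8). The latter form a smaller copy of the original problem, whose contribution can be absorbed.

### 3.2. Convergence and the termination criterion

**Theorem 3.5 (Convergence of relaxed BPM under arbitrary radii).** *Let $0<\lambda<2$.*

(i) *If $X^\star\ne\varnothing$ or $\sum_kt_k<\infty$, then $(x^k)$ and $(u^k)$ have finite length and a common limit.*

(ii) *If $X^\star\ne\varnothing$ and $\sum_kt_k=\infty$, then a terminal step occurs and the common limit is a minimizer.*

(iii) *If $X^\star=\varnothing$ and $\sum_kt_k=\infty$, then $\liminf_kf(u^k)=\inf f$. Moreover, $\|x^K-x^0\|\ge c\sum_{k<K}t_k\to\infty$, where $c>0$ depends only on $d$ and $\lambda$.*

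*A prescribed radius sequence forces a terminal step on every problem with a minimizer if and only if $\sum_kt_k=\infty$.*

Appendix B.6 contains the proof. Termination refers to the outputs: when $\lambda\ne1$, the centers may approach $X^\star$ without entering it.

**Example 3.6 (Failure at $\lambda=2$).** Take $f(x)=|x|$, $x^0=2$, $t_k=1+3\cdot2^{-k-2}$, and $\lambda=2$. Then $x^k=(-1)^k(1+2^{-k})$ and $t_k<|x^k|$. The radii are nonsummable, no step is terminal, and the length is infinite.

The proof of Theorem 3.1 uses the oracle only through (2) and the fact that $r_k=0$ makes the run constant. Proximal outputs have both properties, since $u=\operatorname{prox}_{\gamma f}(x)$ means $(x-u)/\gamma\in\partial f(u)$. This gives the following consequence.

**Corollary 3.7 (Relaxed proximal point method).** *Let $x^0\in\mathbb R^d$, $u^k=\operatorname{prox}_{\gamma_kf}(x^k)$, and $x^{k+1}=x^k+\lambda(u^k-x^k)$, with $0<\lambda<2$ and arbitrary $\gamma_k>0$. Then the bounds of Theorem 3.1 hold. In particular, the trajectory has finite length whenever $f$ has a minimizer.*

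## 4. Dependence on the relaxation factor

Let $1\le\lambda<2$. Define $L_d(\lambda)$ as the supremum of
$$\frac1{D_0}\sum_{k=0}^{K-1}t_k$$
over all problems on $\mathbb R^d$ with a minimizer, all $K\ge1$, and all runs whose first $K$ steps are nonterminal. A terminal step is guaranteed once the radius sum exceeds $L_d(\lambda)D_0$. Define $L_d^{=}(\lambda)$ and $L_d^{\downarrow}(\lambda)$ in the same way, allowing only constant and only nonincreasing radii, respectively.

### 4.1. Constant and nonincreasing radii

**Theorem 4.1 (Constant radius).** *For $d\ge2$,*
$$\frac1{4\sqrt{2-\lambda}}\le L_d^{=}(\lambda)\le\frac{2\Gamma_d}{\sqrt{2-\lambda}}.$$

See Appendix B.7. With a constant radius, the outputs are self-contracted even if the centers are not. The lower bound comes from a planar zigzag that can be continued for arbitrarily many steps.

**Theorem 4.2 (Nonincreasing radii).** *For $d\ge1$,*
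$$\frac1{2-\lambda}\le L_d^{\downarrow}(\lambda)\le\frac{221\,d\,\Gamma_d}{2-\lambda}.$$

The proof is in Appendix B.8. In both theorems, the exponent of $2-\lambda$ does not depend on the dimension.

### 4.2. Dimension dependence of the exponent

For arbitrary radii, no dimension-independent exponent is possible.

**Theorem 4.3 (The degree grows linearly with the dimension).** *For $d\ge2$ and $7/4\le\lambda<2$,*
$$\big(144(2-\lambda)\big)^{-(\lfloor d/2\rfloor-1)/2}\le L_d(\lambda)\le(128d^4\Gamma_d^5)^{2d}\,(2-\lambda)^{-12d}.$$
*The lower bound holds for piecewise-affine objectives with a unique minimizer.*

The construction in Appendix B.9 resembles an odometer with $\lfloor d/2\rfloor$ planar wheels. Each wheel makes a half-turn along an inward spiral. Three overshooting steps then return it to its starting position while advancing the next larger wheel slightly. Every additional wheel multiplies the length by a factor of order $\epsilon^{-1/2}$.

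## 5. Discussion

Finite length and the nonsummability criterion do not require descent or self-contraction. The nesting of the sublevel sets suffices, even when they are visited out of order. The radius schedule governs the size of the bound: for $d\ge8$, constant, nonincreasing, and arbitrary radii have three different worst-case orders as $\lambda\uparrow2$.

Two questions are left open. The first is the exact exponent for arbitrary radii, which we locate only between $(d-3)/4$ and $12d$. The second concerns variable relaxation factors. The proof of Theorem 3.1(ii) applies unchanged to factors $\lambda_k\in[1,\lambda]$. It does not cover runs that mix under-relaxation with over-relaxation, because (5) fails for factors below one. We have not optimized the dependence of the constants on $d$.

## References

- A. Abdikarimova, A. Mahran, and P. Richtárik. Convergence guarantees for the broximal point method under perturbations. arXiv:2611.01933, 2026.
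- R. Alexander. Lipschitzian mappings and total mean curvature of polyhedral surfaces I. *Trans. Amer. Math. Soc.* 288, 1985.
- A. Böhm and A. Daniilidis. Ubiquitous algorithms in convex optimization generate self-contracted sequences. *J. Convex Anal.* 29, 2022.
- Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.
- A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.* 25, 2015.
- A. Daniilidis, R. Deville, and E. Durand-Cartagena. Metric and geometric relaxations of self-contracted curves. *J. Optim. Theory Appl.* 182, 2019.
- P. Delsarte, J.-M. Goethals, and J. J. Seidel. Spherical codes and designs. *Geom. Dedicata* 6, 1977.
- J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.* 55, 1992.
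- K. Gruntkowska, H. Li, A. Rane, and P. Richtárik. The ball-proximal (= broximal) point method: a new algorithm, convergence theory, and applications. arXiv:2502.02002, 2025.
- C. S. Güntürk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516, 2019.
- C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *J. Mach. Learn. Res.* 22, 2021.
- P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* 38, 1991.
- R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.* 2, 1955.
- P. Richtárik and H. Li. A sharper theory of ball-proximal optimization: convergence and radius selection. arXiv:2609.35147, 2026.
- V. N. Sudakov. Gaussian random processes and measures of solid angles in Hilbert space. *Dokl. Akad. Nauk SSSR* 197, 1971.

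## Appendix A. Auxiliary results

**Lemma A.1 (Almost non-acute directions).** *A family of unit vectors in $\mathbb R^d$ with pairwise inner products at most $c=1/(2d^2)$ has at most $2d$ members.*

*Proof.* Suppose there are $N=2d+1$ such vectors, with Gram matrix $G$. This matrix is positive semidefinite, has trace $N$, and has rank at most $d$. Hence
$$\sum_{i,j}G_{ij}^2\ge N^2/d,\qquad \sum_{i\ne j}G_{ij}\ge-N.$$
For $i\ne j$, the inequality $(G_{ij}+1)(G_{ij}-c)\le0$ gives $G_{ij}^2\le c-(1-c)G_{ij}$. Therefore
$$N^2/d\le N+cN(N-1)+(1-c)N.$$
This simplifies to $1/d\le c(2d-1)$, which is false. ∎

The next lemma turns a geometric configuration into a run of (1). It uses a maximum of affine functions with separated slopes, as does the lower bound of Richtárik and Li (2026, Theorem 4.11).

**Lemma A.2 (Polyhedral realization).** *Let $u^k\ne x^k$ and $x^{k+1}=x^k+\lambda(u^k-x^k)$ for $0\le k<K$, and put $\ell_k(y)=\langle x^k-u^k,y-u^k\rangle$. Fix a point $z$. Suppose the steps carry labels from a totally ordered set, and:*

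- *steps with equal labels have the same function $\ell_k$;*
- *$\ell_k(u^j)<0$ whenever step $j$ has a lower label than step $k$;*
- *$\ell_k(z)<0$ for every $k$.*

*Then these are $K$ nonterminal steps of (1), with $t_k=\|x^k-u^k\|$, for a finite convex piecewise-affine function whose unique minimizer is $z$.*

*Proof.* Start with $F(y)=\|y-z\|_\infty$ and process the labels in increasing order. Let $\ell$ be the affine function of the current label. Choose $c>0$ larger than $F$ at all outputs with this label. Then choose $M>0$ so that $c+M\ell$ is negative at $z$ and at all outputs with lower labels. Replace $F$ by $\max\{F,c+M\ell\}$.

The final function $f$ satisfies $f(z)=0$ and $f\ge\|\cdot-z\|_\infty$. At $u^k$, the piece added for the label of step $k$ is active and positive. Thus $f(u^k)>0$, and a positive multiple of $x^k-u^k$ belongs to $\partial f(u^k)$. Since $\ell_k>0$ on $\mathbb B(x^k,t_k)\setminus\{u^k\}$, the point $u^k$ is the unique minimizer over that ball. ∎

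## Appendix B. Proofs

We repeatedly use the elementary implication
$$\|v-v'\|\le\|v'\|\quad\Longrightarrow\quad\langle v,v'\rangle\ge0.\tag{10}$$

### B.1. Proof of Lemma 2.1

By (2), $p=\langle x^k-u^k,u^k-z\rangle\ge0$. For every real $s$,
$$\|u^k+s(x^k-u^k)-z\|^2=\|u^k-z\|^2+s^2r_k^2+2sp.$$
The values $s=1,0,-1,-\mu$ correspond to $x^k$, $u^k$, $2u^k-x^k$, and $x^{k+1}$. Comparing them and using $1-\mu^2=\lambda\epsilon$ proves all four inequalities. ∎

### B.2. Proof of Lemma 2.2

(i) Assume $x\ne x'$ and translate so that $x'=-x$. The hypothesis becomes $\langle x,q\rangle\le0$ for all $q\in Q$. Pair each unit vector $g$ having $a=\langle g,x\rangle\ge0$ with its reflection $\bar g=g-2ax/\|x\|^2$. Then $\langle\bar g,x\rangle=-a$ and $h_Q(\bar g)\ge h_Q(g)$.

The function $\varphi(s)=(a-s)_+-(-a-s)_+$ is nonincreasing. The pair contributes $\varphi(h_Q(g))-\varphi(h_Q(\bar g))\ge0$ to the integral for $\psi_Q(x)-\psi_Q(x')$. Since reflection preserves $\nu$, the claim follows.

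(ii) Put $v_q=(x-q)/\|x-q\|$, and let $p$ be the point of least norm in the convex hull of these vectors. By Carathéodory's theorem, $p$ is a convex combination of at most $d+1$ of them, with weights $a_i$. Hence
$$\|p\|^2\ge\sum_ia_i^2-\frac1{4d}\ge\frac1{d+1}-\frac1{4d}\ge\frac1{4d}.$$
Let $\delta=1/(4\sqrt d)$. Minimality of $p$ gives $\langle p/\|p\|,v_q\rangle\ge\|p\|\ge2\delta$ for every $q$. Thus each unit vector $g$ within distance $\delta$ of $p/\|p\|$ satisfies
$$\langle g,x\rangle-h_Q(g)\ge\delta\operatorname{dist}(x,Q).$$
By volume comparison, a maximal $\delta$-separated subset of the sphere has at most $(1+2/\delta)^d$ points. The caps of radius $\delta$ around them cover the sphere, so every such cap has measure at least $(1+2/\delta)^{-d}$. Integration over the cap around $p/\|p\|$ proves (ii).

(iii) Let $Q=\{y^{k+1},\dots,y^K\}$. The hypothesis gives $\operatorname{dist}(y^k,Q)\ge s_k$ and $\|y^j-y^m\|\le\|y^k-y^m\|$ for $k<j\le m$. If $s_k>0$, then (10) and (ii) yield
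$$s_k\le\Gamma_d\big[W(\{y^k,\dots,y^K\})-W(\{y^{k+1},\dots,y^K\})\big].$$
This also holds if $s_k=0$. Summing over $k$ proves the bound. Finally, all the points lie in $\mathbb B(y^K,\|y^0-y^K\|)$. ∎

### B.3. Proof of Lemma 3.3

Let $a=k_1<\dots<k_p<b$ be the successive record indices: $k_{s+1}$ is the first index after $k_s$ whose level is strictly below $\alpha_{k_s}$. Put $k_{p+1}=b$. The intervals $\{k_s,\dots,k_{s+1}-1\}$ are excursions of sizes $r_{k_s}$. Define
$$Q_s=\{u^{k_s},\dots,u^{k_p}\},\qquad \Phi_s=W(Q_s\cup\{x^{k_s}\}),$$
with $Q_{p+1}=\varnothing$. Fix $s\le p$, and abbreviate $k=k_s$ and $Q=Q_s$.

*Contraction of $\psi_Q$.* Every point of $Q$ has value at most $\alpha_k$. Lemmas 2.1 and 2.2(i) give $\psi_Q(2u^k-x^k)\le\psi_Q(x^k)$. Also $\psi_Q(u^k)=0$ and
$$x^{k+1}=(1-\mu)u^k+\mu(2u^k-x^k).$$
Convexity therefore gives $\psi_Q(x^{k+1})\le\mu\psi_Q(x^k)$. The remaining steps of the excursion have levels at least $\alpha_k$. By (4) and Lemma 2.2(i), they do not increase $\psi_Q$. Since $Q_{s+1}\subset Q$,
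$$\Phi_{s+1}\le W(Q)+\mu\psi_Q(x^k)=\Phi_s-\epsilon\psi_Q(x^k).$$

*Lower bound on $\psi_Q$.* Let $s\le i\le l\le p$. The level $\alpha_{k_l}$ is the smallest among steps $k,\dots,k_l$, so (3) and (4) give
$$\|u^{k_i}-u^{k_l}\|\le\|x^{k_i}-u^{k_l}\|\le\|x^k-u^{k_l}\|.$$
By (10), the directions from $x^k$ to the points of $Q$ have nonnegative inner products. By (3), $\operatorname{dist}(x^k,Q)=r_k$. Lemma 2.2(ii) now gives $r_k\le\Gamma_d\psi_Q(x^k)$.

Together, the two estimates give $r_{k_s}\le A(\Phi_s-\Phi_{s+1})$. By (3) and (4), all the points involved lie in $\mathbb B(z,\|x^a-z\|)$. Hence $\sum_sr_{k_s}\le A\Phi_1\le A\|x^a-z\|$. ∎

### B.4. Proof of Lemma 3.4

Suppose such a chain exists, and let $k_i=\min I_i$. The intervals are nested and their sizes strictly decrease, so $k_0<\dots<k_{2d}$. Put $j=k_{2d}$ and
$$v_i=u^{k_i}-x^j\quad(0\le i<2d),\qquad v_{2d}=x^j-u^j.$$
For $i<2d$ we have $j\in I_{i+1}$, so (8) and (9) give $\eta r_{k_i}\le\|v_i\|\le r_{k_i}$.

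Let $i<l<2d$. Steps $k_l,\dots,j$ belong to $I_i$, so Lemma 2.1 applies to them with $z=u^{k_i}$. Using (4) and then (5),
$$\|v_i\|^2\le\|x^{k_l+1}-u^{k_i}\|^2\le\|u^{k_l}-u^{k_i}\|^2+r_{k_l}^2=\|v_l-v_i\|^2+r_{k_l}^2.$$
Thus $2\langle v_i,v_l\rangle\le\|v_l\|^2+r_{k_l}^2\le2r_{k_l}^2$. Since $r_{k_l}\le\sigma r_{k_i}$,
$$\langle v_i,v_l\rangle\le\sigma r_{k_i}r_{k_l}\le\frac{\sigma}{\eta^2}\|v_i\|\|v_l\|=\frac{\|v_i\|\|v_l\|}{2d^2}.$$
For the last vector, (2) gives
$$\langle v_{2d},v_i\rangle=\langle x^j-u^j,u^{k_i}-u^j\rangle-r_j^2<0\qquad(i<2d).$$
After normalization, these $2d+1$ nonzero vectors contradict Lemma A.1. ∎

### B.5. Proof of Theorem 3.1

By decreasing $b$ if necessary, assume $r_k>0$ for $a\le k<b$.

*Under-relaxation.* Let $\lambda\le1$, fix $k$, and put $C=\{f\le\alpha_k\}$. Every step $j$ satisfies $\operatorname{dist}(u^j,C)\le\operatorname{dist}(x^j,C)$. Indeed, the left side vanishes if $\alpha_j\le\alpha_k$, and (3) applies otherwise. By convexity of the distance, $\operatorname{dist}(x^j,C)$ is nonincreasing in $j$.

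For $m>k$ we therefore have $\operatorname{dist}(x^m,C)\le(1-\lambda)r_k$. By (2),
$$\langle x^k-u^k,x^m-u^k\rangle\le(1-\lambda)r_k^2,$$
which is equivalent to $\langle x^k-x^{k+1},x^m-x^{k+1}\rangle\le0$. Hence
$$\|x^{k+1}-x^m\|^2\le\|x^k-x^m\|^2-\lambda^2r_k^2,$$
and Lemma 2.2(iii) proves (i).

*Depth of an excursion.* Now let $\lambda\ge1$, and consider the finitely many excursions contained in $\{a,\dots,b-1\}$. The *depth* of $I$ is the largest $m\ge0$ for which there is a chain $I=I_m\prec\dots\prec I_0$ of such excursions.

If $J\subset I$ are excursions, then $r_J\le r_I$ by (8). Thus $I\prec I'$ implies $J\prec I'$, and the depth of $J$ is at least that of $I$. Define
$$B_m=\max\Big\{\frac1{r_I}\sum_{j\in I}r_j:\ I\text{ has depth at least }m\Big\},$$
with the maximum of the empty set equal to zero. Each $B_m$ is finite, and $B_{2d}=0$ by Lemma 3.4.

*A recursion for $B_m$.* Fix $I$ of depth at least $m$, and split its indices into three classes.

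1. The indices with $\|x^j-u_I\|<\eta r_I$ form a final segment of $I$, possibly empty. Lemma 3.3 with $z=u_I$ partitions it into excursions of total size at most $A\eta r_I=r_I/2$. All have depth at least $m$. This class contributes at most $B_mr_I/2$ to $\sum_{j\in I}r_j$.

2. Among the other indices, call $j$ *large* if $r_j>\sigma r_I$. The first index of $I$ is large. By (8), there are at most $1/(\epsilon\sigma^2)$ large indices, and they contribute at most $r_I/(\epsilon\sigma)$.

3. The remaining indices form at most $1/(\epsilon\sigma^2)$ maximal intervals, since each such interval directly follows a large index. Lemma 3.3 with $z=u_I$ partitions each interval into excursions of total size at most $Ar_I$. Every resulting excursion $J$ satisfies (9), so its depth is at least $m+1$. This class contributes at most $AB_{m+1}r_I/(\epsilon\sigma^2)$.

Add the contributions, divide by $r_I$, and maximize over $I$. Moving $B_m/2$ to the left gives
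$$B_m\le\frac2{\epsilon\sigma}+MB_{m+1},\qquad M=\frac{2A}{\epsilon\sigma^2}=\frac{128d^4\Gamma_d^5}{\epsilon^6}.$$
Since $M\ge2$ and $B_{2d}=0$, we obtain $B_0\le4M^{2d-1}/(\epsilon\sigma)$. Therefore
$$AB_0\le2\sigma M^{2d}\le M^{2d}=\Lambda.$$
One more application of Lemma 3.3, to the whole interval, proves (6).

*The displacement bound.* Let $l$ minimize $\alpha_k$ over $a\le k<b$, and take $z=u^l$. By (4),
$$\|x^b-z\|\le\|x^{l+1}-z\|=\mu\|x^l-z\|\le\mu\|x^a-z\|.$$
Thus $\|x^a-x^b\|\ge\epsilon\|x^a-z\|$, and (7) follows from (6). ∎

### B.6. Proof of Theorem 3.5

Theorem 3.1 supplies $c=c(d,\lambda)>0$ such that $c\sum_{k<K}r_k\le\|x^K-x^0\|$ for all $K$.

If $X^\star\ne\varnothing$, then (4) bounds the right side by $2D_0$, so $\sum r_k<\infty$. The same conclusion is immediate if $\sum t_k<\infty$. Part (i) follows from
$$\|x^{k+1}-x^k\|=\lambda r_k,\qquad \|u^{k+1}-u^k\|\le r_k+r_{k+1},\qquad \|x^k-u^k\|=r_k.$$

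In case (ii), $\sum r_k<\infty=\sum t_k$. Since $r_k=t_k$ at nonterminal steps, infinitely many steps are terminal. The common limit thus belongs to the closed set $X^\star$.

In case (iii), $r_k=t_k$ for every $k$, which gives the displacement estimate. If $\liminf\alpha_k>\inf f$, then some $z$ satisfies $f(z)\le\alpha_k$ for all large $k$. By (4), the centers would be bounded, a contradiction.

For necessity, let $T=\sum t_k<\infty$, $f(x)=\|x\|$, and $\|x^0\|=1+2T$. The centers stay on one ray, with $\|x^k\|=1+2T-\lambda\sum_{j<k}t_j>2t_k$. No step is terminal. ∎

### B.7. Proof of Theorem 4.1

*Upper bound.* Consider $K$ nonterminal steps of radius $t$. Since $\|x^{k+1}-u^k\|=\mu t\le t$, each output is feasible for the next ball problem. The levels are therefore nonincreasing. For $k<m<K$, apply (3) at step $k+1$ and (5) at step $k$:
$$\|u^{k+1}-u^m\|^2\le\|x^{k+1}-u^m\|^2-t^2\le\|u^k-u^m\|^2-\lambda\epsilon t^2.$$
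By (3) and (4), all outputs lie within $D_0$ of the minimizer nearest to $x^0$. Lemma 2.2(iii) gives $(K-1)t\sqrt\epsilon\le\Gamma_dD_0$. Since $t<D_0$, we obtain $Kt\le2\Gamma_dD_0/\sqrt\epsilon$.

*Lower bound.* Work in a coordinate plane. Put $s=\sqrt\epsilon$, $c=\sqrt{1-\epsilon}$, and
$$x^k=\big(-k\lambda s,\ (-1)^k\lambda c/2\big),\qquad u^k=\big(-(k\lambda+1)s,\ -(-1)^k\epsilon c/2\big).$$
Then $x^k-u^k=(s,(-1)^kc)$ is a unit vector, and $x^{k+1}=x^k+\lambda(u^k-x^k)$. For $j>k$,
$$\langle x^k-u^k,u^j-u^k\rangle\le-\lambda s^2+\epsilon c^2<0.$$
Fix $K\ge1/s$, give later steps lower labels, and take $z=u^K$. Lemma A.2 realizes the first $K$ steps as a nonterminal run of radius one. Finally, $D_0\le(K\lambda+1)s+1\le4Ks$. ∎

### B.8. Proof of Theorem 4.2

*Lower bound.* Take $f(x)=\|x\|$ and $t_k=c\|x^k\|$, with $c<1$ close to one. The radii decrease geometrically, and their sum is $cD_0/(1-|1-\lambda c|)$. This tends to $D_0/\epsilon$ as $c\uparrow1$.

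*Approximate self-contraction.* Consider $K$ nonterminal steps with nonincreasing radii, and let $i<m\le K$. Let $z$ be an output of lowest level among steps $i,\dots,m-1$. By (4), $\|x^m-z\|\le t_i$, and hence $\|x^i-z\|\le\|x^i-x^m\|+t_i$. Using (4) again gives
$$\|x^j-x^m\|\le\|x^i-x^m\|+2t_i\quad(i\le j\le m),\qquad \epsilon\sum_{k=i}^{m-1}t_k^2\le(\|x^i-x^m\|+t_i)^2.\tag{11}$$

*Epochs.* Set $P=16d+2$ and divide the steps into consecutive epochs. An epoch starting at $i$ has scale $\tau=t_i$ and consists of steps $i,\dots,m-1$. Here $m>i$ is the first index for which
$$m=K,\qquad\text{or}\qquad t_m<\tau/2,\qquad\text{or}\qquad\|x^m-x^i\|\ge P\tau.$$
Within the epoch, $t_k\ge\tau/2$. Also $\|x^m-x^i\|\le(P+2)\tau$, so (11) gives
$$\epsilon\sum_{k=i}^{m-1}t_k\le2(P+3)^2\tau.\tag{12}$$
The scales of the epochs ending for one of the first two reasons decrease by at least a factor of two. Their sum is at most $2t_0\le2D_0$.

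For any other epoch, put $Q=\{x^m,\dots,x^K\}$. Each $q\in Q$ satisfies
$$P\tau\le\|x^i-q\|+\|x^m-q\|\le2\|x^i-q\|+2\tau$$
by (11), so $\|x^i-q\|\ge8d\tau$. Let $v=x^j-x^i$ and $v'=x^l-x^i$, where $m\le j\le l\le K$. By (11), $\|v-v'\|\le\|v'\|+2\tau$. Squaring and using $\|v\|\ge8d\tau$ yields
$$\langle v,v'\rangle\ge-2\tau\|v'\|\ge-\frac{\|v\|\|v'\|}{4d}.$$
Lemma 2.2(ii) gives
$$8d\tau\le\Gamma_d\big[W(\{x^i,\dots,x^K\})-W(\{x^m,\dots,x^K\})\big].$$
All centers lie in a ball of radius $D_0$, so these scales sum to at most $\Gamma_dD_0/(8d)$. Summing (12) and using $\Gamma_d\ge16d$, we conclude that
$$\epsilon\sum_{k<K}t_k\le2(16d+5)^2\Big(2+\frac{\Gamma_d}{8d}\Big)D_0\le221\,d\,\Gamma_dD_0.\qquad∎$$

### B.9. Proof of Theorem 4.3

The upper bound is (6), with $z$ the minimizer nearest to $x^0$. For the lower bound, put $m=\lfloor d/2\rfloor$ and identify a subspace of $\mathbb R^d$ with $\mathbb C^m$. On each factor, $\langle\zeta,\zeta'\rangle=\operatorname{Re}(\bar\zeta\zeta')$. Note that $3/4\le\mu<1$.

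Let $n$ be a large multiple of three, and set
$$\theta=\frac\pi n,\qquad\rho=\mu^{1/n},\qquad\omega=\rho e^{\mathrm i\theta},\qquad R_j=(4n\sqrt\epsilon)^{1-j}.$$
Then $\omega^n=-\mu$. We write points as $(R_1\zeta_1,\dots,R_m\zeta_m)$.

*Elementary moves.* If a step moves a coordinate from $\zeta$ to $\zeta'$, the corresponding output coordinate is $(\mu\zeta+\zeta')/\lambda$. We use the following moves, where $e_l=\omega^{l+1}-\omega^l$.

| Move | Center coordinate | Output coordinate |
|---|---|---|
| Spiral move $l$, $0\le l<n$ | $\omega^l\to\omega^{l+1}$ | $p_l=\omega^{l+1}-(\mu/\lambda)e_l$ |
| Parking move | $-\mu\to-\mu^2$ | $-\beta$, where $\beta=2\mu^2/\lambda$ |
| Three reset moves | $-\mu^2\to\mu^3\to-1/\mu\to1$ | $0,\,-w,\,0$, where $w=(1-\mu^5)/(\mu\lambda)$ |

Each reset increment is real and has absolute value at most $7/3$. The inequalities $1-\mu^5\le5\epsilon$, $\mu\lambda\ge21/16$, and $\mu^5+2\mu^3>1$ give
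$$0<w\le4\epsilon,\qquad w<\beta.$$
Also $\mu^2<\beta=\mu(1-\epsilon/\lambda)$.

*The trajectory.* Define a procedure $\mathrm{Turn}(j)$, started with $\zeta_j=1$ and $\zeta_{j+1}=\dots=\zeta_m=-\mu^2$.

1. For $l=0,\dots,n-1$, make a step labeled $(j,l)$ in which $\zeta_j$ performs spiral move $l$. If $j<m$, then $\zeta_{j+1}$ performs its next reset move in the same step. In that case, every third such step brings $\zeta_{j+1}$ to $1$, and we run $\mathrm{Turn}(j+1)$ before continuing.
2. Make a step labeled $(j,n)$ in which $\zeta_j$ performs the parking move.

Coordinates not mentioned stay fixed. By downward induction on $j$, the procedure is well defined and ends with $\zeta_j=\dots=\zeta_m=-\mu^2$. Our trajectory is $\mathrm{Turn}(1)$.

Declare $(j',l')$ lower than $(j,l)$ if $j'<j$, or if $j'=j$ and $l'>l$. Steps with equal labels have the same increment, and their outputs agree in the moving coordinates. Hence they have the same function $\ell_k$. To apply Lemma A.2 with $z=0$, it remains to check that
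$$\langle x^{k+1}-x^k,y-u^k\rangle>0\tag{13}$$
whenever $y$ is the origin or an output with a lower label.

For a step labeled $(j,l)$, these points $y$ are of three types. Statements about $\zeta_{j+1}$ are omitted when $j=m$.

- **Type A:** the origin, or an output with $j'<j$. Then $\zeta_j\in\{0,-w,-\mu^2\}$ and $\zeta_{j+1}\in\{0,-\mu^2\}$.
- **Type B:** an output labeled $(j,n)$. Then $\zeta_j=-\beta$ and $\zeta_{j+1}=-\mu^2$.
- **Type C:** an output labeled $(j,l')$ with $l<l'<n$. Then $\zeta_j=p_{l'}$ and $\zeta_{j+1}\in\{0,-w\}$.

*Parking steps.* If $l=n$, only type A occurs. Condition (13) reads $\operatorname{Re}\zeta_j>-\beta$, which holds because $w,\mu^2<\beta$.

*Spiral steps.* If $l<n$, dividing (13) by $R_j^2$ gives
$$\langle e_l,\zeta_j-p_l\rangle+\frac{\delta\,(\operatorname{Re}\zeta_{j+1}-q)}{16n^2\epsilon}>0,\tag{14}$$
where $|\delta|\le7/3$ and $q\in\{0,-w\}$. The second term is absent when $j=m$.

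Put $\chi=\cos\theta-\rho$. Since $n\chi\to\log(1/\mu)>0$, we may assume $\chi>0$. From $\bar e_l\,\omega^{l+1}=-\rho^{2l+1}(\chi+\mathrm i\sin\theta)$ we obtain
$$\langle e_l,-\omega^{l+1}\rangle=\rho^{2l+1}\chi\ge\mu^2\chi,\tag{15}$$
and, for integers $0\le s\le n$,
$$\langle e_l,\omega^{l+1+s}-\omega^{l+1}\rangle=\rho^{2l+1}\big[\chi(1-\rho^s\cos s\theta)+\rho^s\sin\theta\sin s\theta\big]\ge0.\tag{16}$$
Moreover, $\langle e_l,\omega^{l+1}-p_l\rangle=(\mu/\lambda)|e_l|^2$, with $\mu/\lambda\ge3/7$ and $|e_l|\ge\mu\sin\theta\ge3/(2n)$.

For type C, the point $p_{l'}$ lies on the segment $[\omega^{l'},\omega^{l'+1}]$. By (16), the first term of (14) is at least
$$\frac\mu\lambda|e_l|^2\ge\frac{27}{28n^2}.$$
The second term has absolute value at most $(7/3)w/(16n^2\epsilon)\le7/(12n^2)$. Hence (14) holds.

For types A and B, write $\zeta_j=\tau\omega^n$ with $0\le\tau\le1-\epsilon/\lambda$. Then
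$$\zeta_j-\omega^{l+1}=\tau(\omega^n-\omega^{l+1})+(1-\tau)(-\omega^{l+1}).$$
By (15) and (16), the first term of (14) is at least $(\epsilon/\lambda)\mu^2\chi$, which is of order $1/n$. The second has absolute value at most $7/(48n^2\epsilon)$. Both bounds are independent of $j$ and $l$, so (14) holds for all steps once $n$ is large.

*The radius sum.* Lemma A.2 now realizes the trajectory as a nonterminal run with unique minimizer $0$. The procedure $\mathrm{Turn}(m)$ is executed $(n/3)^{m-1}$ times. Each execution contains $n$ spiral steps of radius $R_m|e_l|/\lambda\ge\frac37R_m\sin\theta$. Therefore
$$\sum_kt_k\ge(12\sqrt\epsilon)^{1-m}\cdot\frac37\,n\sin\frac\pi n.$$
As $n\to\infty$, the factor $\frac37n\sin(\pi/n)$ tends to $3\pi/7>1$, while $D_0=\|x^0\|\to1$. For large $n$, we thus have
$$\frac1{D_0}\sum_kt_k\ge(144\epsilon)^{-(m-1)/2}.\qquad∎$$
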